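# On the Identifiability of the Extreme Value Index from Finitely Many Points per Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study what $m$ evaluations per function can reveal about the extreme value index $\gamma$ of the $L^p$-norm of a random function. Following Pere, Avelin, Garino, Ilmonen and Viitasaari, we assume that the Hölder constant, or a bound for the Monte Carlo variance, is governed by a heavy-tailed variable with index $\gamma'$. For $\gamma'>\gamma$, their consistency results need $m$ to grow polynomially in the number $n$ of functions. We show that any $m\to\infty$ suffices for a suitable estimator, and we determine exactly what is lost when $m$ is bounded. For every $m\ge 1/(p\gamma)$, the largest index that $m$-dimensional marginals can fail to distinguish from $\gamma$ is an explicit number $\gamma^*$ that does not depend on $m$. When $\gamma'>\gamma$, we have $\gamma^*=\gamma$ if and only if $1/(p\gamma)$ is a positive integer. Whenever $\gamma^*>\gamma$, we construct smooth stationary functions with these two indices that no adaptive procedure using $m$ points per function can tell apart. In that case we also find, up to constants, the best upper confidence bounds for tail probabilities at levels up to a small power of $n$.

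**Keywords:** Discretization, Extreme value index, Functional data analysis, Moment matching, Partial identification

**AMS subject classification:** 62G32, 60G70, 62R10

## 1. Introduction

The size of a random curve, such as a loss or load profile, is commonly summarized by its $L^p$-norm. The risk of very large curves is then described by the extreme value index $\gamma$ of that norm. In practice, each of $n$ curves is evaluated at only $m$ points.

Pere, Avelin, Garino, Ilmonen and Viitasaari [8, Theorems 4 and 5] gave conditions under which the Hill estimator tolerates the resulting Riemann sum or Monte Carlo error. They control the roughness of the curves by a random variable with extreme value index $\gamma'$. If $\gamma'>\gamma$, their conditions force $m$ to grow at least as a power of $n$. In this article we ask how far $m$ can be reduced when any estimator and any choice of points are allowed.

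Consistent estimation is possible as soon as $m\to\infty$, so the question is whether a bounded $m$ will do. For the mean function it does, provided the points are random [2]. For the extreme value index, the answer depends on the arithmetic of $\alpha=1/(p\gamma)$. If $\gamma'>\gamma$, a bounded number of points is guaranteed to identify $\gamma$ exactly when $\alpha$ is a positive integer. For non-integer $\alpha>1$, the integer part of $\alpha$ is identified, but the odds of its fractional part can be wrong by an explicit factor. In the Monte Carlo setting this factor is $2\gamma'/\gamma-1$. It is the same for $m=\lceil\alpha\rceil$ as for any larger fixed $m$.

Additional points do help at finite levels. In the non-identifiable case we find the largest tail probability that can go unnoticed, up to constants. It depends on the number of points through $m^2$ if the marginals are known. It depends on $m\min(m,\ln n)$ if $n$ functions are observed and the level is at most a small power of $n$.

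Sufficient conditions for estimating tails from approximated observations are also given in [5, 9, 14], and for discretely sampled processes in [4]. We are not aware of an earlier determination of the indices of a norm that discretization can confound. In finite dimensions, [15] constructs laws with equal low-order marginals whose sums have different expectations.

Several of our tools come from other areas:

- Integer moments of a conditional expectation can be estimated from boundedly many replicates [11, 12].
- Moment matching, and a special role for even exponents, appear in [6].
- Bit strings with equal low-order marginals are studied in [1], and the scale $m^2$ is that of approximate inclusion–exclusion [7].
- Our interpolation nodes extend those of Špalek [10].
- The quantity $m\min(m,\ln n)$ also governs the estimation of binomial mixtures [13].

What is new here is the sharp balance between moment matching, the tail of the norm and the roughness of the paths.

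Section 2 introduces the model and states the identification results. Section 3 treats estimation, first with bounded and then with growing $m$. The appendices contain the proofs.

## 2. General framework

A random function is a jointly measurable process $Y$ on $[0,1]$ with $\|Y\|_p<\infty$ almost surely. We write $X\in RV_\gamma$ if $y\mapsto\mathbb P(X>y)$ is regularly varying with index $-1/\gamma$. This implies $\mathbb P(X>y)=y^{-1/\gamma+o(1)}$, see [3, Appendix B]. Throughout, one of the following two settings is fixed.

**Definition 1 (Envelope).** A random variable $V\ge0$, possibly defined on an enlarged probability space, is an *envelope* of $Y$ if the following holds almost surely.

- **Setting 1** ($1\le p\le\infty$, $0<\eta\le1$): $|Y(t)-Y(t')|\le V|t-t'|^\eta$ for all $t,t'$. Here we put $s=\eta+1/p$.
- **Setting 2** ($1\le p<\infty$): $\mathrm{Var}(|Y(T)|^p\mid Y)\le V^{2p}$, where $T$ is uniform and independent of $Y$. Here we put $s=1/(2p)$.

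Setting 1 is the condition of [8, Theorem 4] with a Hölder modulus. Setting 2 is the condition of [8, Theorem 5]. The restriction $\gamma'<1/(2p)$ made there is allowed but not needed.

Let $\mathcal F(\gamma,\gamma')$ be the class of $Y$ with $\|Y\|_p\in RV_\gamma$ and with an envelope in $RV_{\gamma'}$. We write $Y\sim_m Z$ if $(Y(t_1),\dots,Y(t_m))$ and $(Z(t_1),\dots,Z(t_m))$ have the same law for all $t_1,\dots,t_m$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the setting and on $p,\eta,\gamma,\gamma'$.

For $\gamma,\gamma'>0$, and with $1/\infty=0$, put
$$\alpha=\frac1{p\gamma},\qquad j=\lfloor\alpha\rfloor,\qquad \tau=\alpha-j,\qquad \theta=\frac{(\gamma'-\gamma)_+}{s\gamma},\qquad R=1+\frac\theta p .$$
Define $\gamma^*$ by
$$\frac1{\gamma^*}=\frac1\gamma-\theta\kappa,\qquad \kappa=\frac{(1-\tau)\zeta}{1-\tau+\zeta},\qquad \zeta=\begin{cases}\tau/R,&j\ge1,\\ s/\gamma',&j=0.\end{cases}\tag{1}$$

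If $\gamma<\gamma'$, then $\gamma\le\gamma^*<\gamma'$, because $1/\gamma-1/\gamma'=\theta s/\gamma'$ and $\kappa<s/\gamma'$. The last inequality is clear if $j=0$ or $\tau=0$. Otherwise,
$$1/\kappa>R+1\ge\big(1/(ps)+R-1\big)/\alpha=\gamma'/s .$$
For $j\ge1$, formula (1) reads
$$\frac1{p\gamma^*}=j+\frac{\zeta}{1-\tau+\zeta}=j+\frac{\tau}{\tau+R(1-\tau)}.\tag{2}$$
Thus the odds $\tau/(1-\tau)$ of the fractional part are divided by $R$. Finally, $\gamma^*>\gamma$ holds if and only if
$$\gamma'>\gamma\quad\text{and}\quad \alpha\notin\{1,2,3,\dots\}.\tag{3}$$

**Theorem 1.** *Let $\gamma,\gamma'>0$.*

1. *Let $m\ge\max(1,\alpha)$ and $\gamma_0\le\gamma$. If $Y\in\mathcal F(\gamma_0,\gamma')$, $Z\in\mathcal F(\gamma_1,\gamma')$ and $Y\sim_mZ$, then $\gamma_1\le\gamma^*$.*

2. *Assume (3). There is $Y\in\mathcal F(\gamma,\gamma')$, with $\mathbb P(\|Y\|_p>y)=\frac12y^{-1/\gamma}$ for $y\ge1$, that has the following property. For every $m\ge1$ and every $\gamma_1\in(\gamma,\gamma^*]$, there are $Z\in\mathcal F(\gamma_1,\gamma')$ and $c>0$ such that $Z\sim_mY$ and*
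$$\mathbb P(\|Z\|_p>y)=cy^{-1/\gamma_1}+O(y^{-1/\gamma}),\qquad y\to\infty.$$
*Both $Y$ and $Z$ are restrictions of stationary, periodic, non-negative processes with $C^\infty$ paths.*

Say that *$m$ points identify $\gamma$* if $Y\in\mathcal F(\gamma,\gamma')$, $Z\in\mathcal F(\gamma_1,\gamma')$ and $Y\sim_mZ$ together imply $\gamma_1=\gamma$.

**Corollary 1.** *If $\gamma'\le\gamma$, or if $1/(p\gamma)$ is a positive integer, then any $m>1/(p\gamma)$ points identify $\gamma$. Otherwise no finite number of points does.*

**Remark 1.** Let $p<\infty$. By Tonelli's theorem, $Y\sim_mZ$ implies $\mathbb E\|Y\|_p^{pl}=\mathbb E\|Z\|_p^{pl}$ for $l=1,\dots,m$. Hence no such $l$ lies strictly between the two values of $\alpha$, even without an envelope. Conversely, $1/(p\gamma^*)\to j$ as $\gamma'\to\infty$. So any two values of $\alpha$ in the same interval $(j,j+1)$ can be confounded once $\gamma'$ is large enough.

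**Example 1.** Some values of $\gamma^*$ are given below.

| Setting | $p$ | $\gamma'$ | $\gamma$ | $\gamma^*$ |
|---|---|---|---|---|
| 2 | $2$ | $6/25$ | $1/6$ | $1/6$ |
| 2 | $2$ | $6/25$ | $1/5$ | $6/29$ |
| 1, $\eta=1/2$ | $\infty$ | $1/2$ | $1/4$ | $1/3$ |
| 1, $\eta=1$ | $1$ | $2$ | $2/3$ | $3/4$ |

We describe the construction for the last row, ignoring constants. At scale $y$, divide $[0,1]$ into $y^{2/3}$ cells, each of which may carry a bump of mass $y^{2/3}$.

The function $Y$ has a single bump with probability $y^{-1}$, and about $y^{2/3}$ bumps with probability $y^{-2}$. Both events fit $\gamma=2/3$. The function $Z$ also has $y^{1/3}$ bumps with probability $y^{-4/3}$, which gives the index $3/4$. The first moment of this new event is offset by changing the probability of a single bump. Its higher moments are offset by changing the probabilities of the crowded configurations.

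Next we quantify the role of $m$. Let $\mathcal C(\gamma')$ be the class of $Y$ having an envelope with $\mathbb P(V>v)\le v^{-1/\gamma'}$ for all $v>0$. Let $\mathcal C(\gamma,\gamma')$ be the subclass on which also $\mathbb P(\|Y\|_p>y)\le y^{-1/\gamma}$ for all $y>0$.

**Theorem 2.** *Assume (3). For all $m>\alpha$ and $y\ge1$,*
$$\sup\big\{\mathbb P(\|Z\|_p>y):\ Y\in\mathcal C(\gamma,\gamma'),\ Z\in\mathcal C(\gamma'),\ Y\sim_mZ\big\}\asymp y^{-1/\gamma}\Big(1+\frac{y^\theta}{m^2}\Big)^{\kappa}.$$

The marginals therefore control the tail up to the level $m^{2/\theta}$. Beyond that level, the worst case has index $\gamma^*$.

## 3. Estimation from discretized functions

Let $Y_1,\dots,Y_n$ be i.i.d. copies of a random function. An *$(n,m)$-procedure* evaluates each $Y_i$ at most $m$ times and outputs a number. The next function and the next point may depend measurably on all earlier values and on an independent random seed. This covers grids, shared or fresh Monte Carlo points, and adaptive designs.

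### 3.1. Bounded number of points

Let $p<\infty$ and $m\ge2$, and let $T_{ir}$ be independent uniform points. Put $x=\ln n$, $H=n^{1/(8m)}$ and $F_{ir}=\min(|Y_i(T_{ir})|^p,H)$. For integers $1\le l<m$ and $1\le B\le H$, set
$$\hat\pi(l,B)=\frac1n\sum_{i=1}^n\left(\prod_{r=1}^{l+1}\frac{\min(F_{ir},B)}x+\prod_{r=1}^{l}\frac{(F_{ir}-B)_+}x\right),\qquad \check\gamma_n=\frac{\ln x}{-p\ln\min_{l,B}\hat\pi(l,B)}.$$
Estimators are set to zero where their formula is undefined. Computing $\check\gamma_n$ requires no knowledge of $\gamma'$ or of the setting.

**Theorem 3.** *Let $m$ be fixed.*

1. *Assume (3). The functions in Part 2 of Theorem 1 can be chosen so that, for every $n$, the output of every $(n,m)$-procedure has the same law for copies of $Y$ as for copies of $Z$.*

2. *If $Y\in\mathcal F(\gamma,\gamma')$ and $1<\alpha\le m$, then for every $\varepsilon>0$,*
$$\mathbb P(\gamma-\varepsilon\le\check\gamma_n\le\gamma^*+\varepsilon)\to1,\qquad n\to\infty.$$

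**Remark 2.** Take $\gamma_1=\gamma^*$ in Part 1. Under one of the two laws, any estimator errs by at least $(\gamma^*-\gamma)/2$ with probability at least $1/2$, whatever $n$ is. Moreover, an estimator that satisfies the lower inequality of Part 2 for $Z$ is asymptotically at least $\gamma^*$ for $Y$. Hence the upper endpoint in Part 2 is optimal. On the other hand, $\check\gamma_n$ is consistent for every $\gamma'$ when $\alpha\in\{2,\dots,m\}$.

### 3.2. Growing number of points

Let $\hat X_i$ be the approximation of $\|Y_i\|_p$ used in [8], namely $(m^{-1}\sum_{r}|Y_i(t_r)|^p)^{1/p}$, or the maximum if $p=\infty$. The points are $0,1/m,\dots,(m-1)/m$ in Setting 1 and i.i.d. uniform in Setting 2. Put
$$y_n=\ln\min(m,n),\qquad \bar\gamma_n=\frac{\ln y_n}{-\ln\big(n^{-1}\#\{i:\hat X_i>y_n\}\big)}.$$

We also consider upper confidence bounds. Given $y\ge1$, call the output $\hat\pi$ of an $(n,m)$-procedure *valid* if, for every $Y\in\mathcal C(\gamma')$, it is at least $\mathbb P(\|Y\|_p>y)$ with probability at least $0.9$. Let $\Pi_{n,m}(y)$ be the infimum of the numbers $\pi$ for which some valid $\hat\pi$ satisfies $\mathbb P(\hat\pi\le\pi)\ge0.9$ throughout $\mathcal C(\gamma,\gamma')$. The procedure may depend on $y$ and on the parameters.

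**Theorem 4.**

1. *If $Y\in\mathcal F(\gamma,\gamma')$ and $m=m_n\to\infty$, however slowly, then $\bar\gamma_n\to\gamma$ in probability.*

2. *Assume (3). For all $n\ge3$, $m>\alpha$ and $y\ge1$,*
$$\Pi_{n,m}(y)\gtrsim y^{-1/\gamma}\Big(1+\frac{y^\theta}{m\min(m,\ln n)}\Big)^\kappa .$$
*There is a constant $A$ such that the reverse inequality $\lesssim$ holds whenever $n\ge(2y)^A$.*

**Remark 3.** The Hill estimator based on $k$ order statistics works at the level $y=(n/k)^\gamma$. Under (3), a valid bound of the correct order $k/n$ at this level requires
$$m\min(m,\ln n)\gtrsim(n/k)^{(\gamma'-\gamma)/s}.$$
For $m>\alpha$ and large $n$, this is also sufficient when $n/k$ is at most a small power of $n$.

For Pareto tails, the condition of [8, Theorem 5] reads
$$m\gg nk^{2p\gamma'}(n/k)^{(\gamma'-\gamma)/s}.$$
Up to a logarithm, its last factor is therefore unavoidable for controlling the tail at this level. In the range just mentioned, the other factors are not needed for that task.

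**Remark 4.** The estimators $\check\gamma_n$ and $\bar\gamma_n$ use very low thresholds, and their purpose is to show that the lower bounds are sharp. We claim no rates or limit laws for them. Our upper bounds do not cover $m<\alpha$.

## References

[1] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[2] T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* 39, 2011.

[3] L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, 2006.

[4] H. Drees, L. de Haan and F. Turkman. Extreme value estimation for discretely sampled continuous processes. *Extremes* 21, 2018.

[5] M. Kim and P. Kokoszka. Hill estimator of projections of functional data on principal components. *Statistics* 53, 2019.

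[6] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[7] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica* 10, 1990.

[8] J. Pere, B. Avelin, V. Garino, P. Ilmonen and L. Viitasaari. On the impact of approximation errors on extreme quantile estimation with applications to functional data analysis. arXiv:2307.03581.

[9] J. Pere, P. Ilmonen and L. Viitasaari. Moment estimator-based extreme quantile estimation with erroneous observations: Application to elliptical extreme quantile region estimation. arXiv:2502.08510.

[10] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[11] Y. Sun, D. W. Apley and J. Staum. Efficient nested simulation for estimating the variance of a conditional expectation. *Oper. Res.* 59, 2011.

[12] K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

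[13] R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

[14] J. Virta, N. Lietzén, L. Viitasaari and P. Ilmonen. Latent model extreme value index estimation. *J. Multivariate Anal.* 202, 2024.

[15] M. Whitmeyer. What to expect when you're expecting. arXiv:2606.30400.

# Appendices

Appendix A bounds tail probabilities by observable quantities, and Appendix B contains the construction. The theorems are deduced in Appendices C and D.

Put $\beta=1/(2p\gamma')$. Under (3) we repeatedly use
$$\frac1\kappa=\frac1{1-\tau}+\frac1\zeta,\qquad 1+\theta s=\frac{\gamma'}\gamma,\qquad \beta\le\frac\alpha2<\max(j,1).\tag{4}$$

## A. Tail bounds from truncated moments

For $p<\infty$ and $B>0$, write
$$f=|Y|^p,\qquad W=\int_0^1f,\qquad W_B=\int_0^1\min(f,B),\qquad W^B=W-W_B .$$
The first lemma says that narrow peaks force a large envelope.

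**Lemma A.1.**

1. *In Setting 1, suppose that $\sup|Y|>h>0$ and that $\{|Y|>h/2\}$ has measure at most $\delta\in(0,1/2]$. Then $V\ge(h/2)(2\delta)^{-\eta}$.*

2. *In either setting, let $p<\infty$ and $0<u\le a\le2^{-p-1}B$. If $W_B\le a$ and $W^B>u$, then $V^p\gtrsim a(B/a)^{ps}(u/a)^{1/2}$.*

*Proof.* Within distance $2\delta$ of a point where $|Y|>h$, there is a point where $|Y|\le h/2$. This gives Part 1.

In Setting 1, Part 2 follows from Part 1 with $h=B^{1/p}$ and $\delta=2^pa/B$, even without the factor $(u/a)^{1/2}\le 1$.

In Setting 2, the set $\{f\le B/2\}$ has measure at least $1/2$. Also $(f-B/2)_+^2\ge2B(f-B)_+$. Hence
$$V^{2p}\ge\frac12\iint(f(t)-f(t'))^2\,dt\,dt'\ge\frac12\int(f-B/2)_+^2\ge BW^B>Bu .$$
This is the claim, since $ps=1/2$. ∎

**Lemma A.2.** *Assume (3), $p<\infty$ and $Y\in\mathcal C(\gamma,\gamma')$. For all $B>0$,*
$$\mathbb E\min(W,B)^{j+1}\lesssim B^{1-\tau},\qquad\text{and}\qquad \mathbb E(W^B)^j\lesssim B^{-\zeta}\ \text{ if } j\ge1 .$$

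*Proof.* The first bound follows by integrating $\mathbb P(W>u)\le u^{-\alpha}$.

Let $j\ge1$. Since $\mathbb EW^j\lesssim1$ and $R>1$, we may assume that $B$ is so large that $a=B^{1/R}\le2^{-p-1}B$. By (4), $a(B/a)^{ps}=a^{\gamma'/\gamma}$. For $u\le a$, Lemma A.1 therefore gives
$$\mathbb P(W^B>u)\le\mathbb P(W>a)+\mathbb P(W_B\le a,\,W^B>u)\lesssim a^{-\alpha}(a/u)^\beta .$$
For $u>a$, use $\mathbb P(W^B>u)\le u^{-\alpha}$. As $\beta<j<\alpha$, integration against $ju^{j-1}du$ yields $\mathbb E(W^B)^j\lesssim a^{-\tau}=B^{-\zeta}$. ∎

**Proposition A.1.** *Assume (3). Let $y,\Lambda\ge1$, $G=(1+y^\theta/\Lambda)^\kappa$ and $\Gamma=G^{1/(1-\tau)}$. There are Borel functions $0\le g_1\le1$ and $0\le g_2\lesssim y^\theta$ on $\mathbb R$ with the following property. Put $I_i=\int_0^1g_i(Y(t))\,dt$ and*
$$\Psi(Y)=\Gamma^{j+1}\,\mathbb E\min(1,\Lambda I_1)^{j+1}+\mathbf 1_{\{j\ge1\}}\,\mathbb EI_2^j .$$
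*Then*
$$\mathbb P(\|Y\|_p>y)\lesssim\Psi(Y)+Gy^{-1/\gamma}\qquad\text{for } Y\in\mathcal C(\gamma'),\tag{5}$$
$$\Psi(Y)\lesssim Gy^{-1/\gamma}\qquad\text{for } Y\in\mathcal C(\gamma,\gamma').\tag{6}$$

*Proof.* By (4),
$$\Big(\frac{y^\theta}{\Lambda\Gamma}\Big)^\zeta\le G.\tag{7}$$

*The case $p<\infty$.* Put $x=y^p/3$, $C_0=2^{p+2}$, $B=C_0\Lambda\Gamma x$ and $H=C_0y^\theta x$. Define
$$g_1(u)=\frac{\min(|u|^p,B)}B,\qquad g_2(u)=\frac{(\min(|u|^p,H)-B)_+}x .$$
The first term of $\Psi$ equals $\mathbb E\min(\Gamma,W_B/(C_0x))^{j+1}$, and $I_2\le W^B/x$.

On $\mathcal C(\gamma,\gamma')$, Lemma A.2 bounds the first term by a multiple of $x^{-j-1}(\Gamma x)^{1-\tau}=x^{-\alpha}G$. For $j\ge1$, it bounds the second term by a multiple of $x^{-j}B^{-\zeta}=x^{-\alpha}(x^R/B)^\zeta$. Since $x^{R-1}\le y^\theta$, (7) gives (6).

For (5), Markov's inequality gives $\mathbb P(W_B>x)\lesssim\Psi$, and also $\mathbb P(I_2>1)\le\Psi$ if $j\ge1$.

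Let $j\ge1$, and suppose that $W>3x$, $W_B\le x$ and $I_2\le1$. Then $W_H\le W_B+xI_2\le2x$ and $W^H>x$. Lemma A.1 gives $V\gtrsim y^{1+\theta s}=y^{\gamma'/\gamma}$, which has probability $\lesssim y^{-1/\gamma}$.

Let $j=0$, and suppose that $W>3x$ and $W_B\le x$. Lemma A.1 gives $V\gtrsim y(\Lambda\Gamma)^s$. By (7), the probability of this is at most a multiple of
$$y^{-1/\gamma'}(\Lambda\Gamma)^{-\zeta}=y^{-1/\gamma}\Big(\frac{y^\theta}{\Lambda\Gamma}\Big)^\zeta\le Gy^{-1/\gamma}.\tag{8}$$

*The case $p=\infty$.* Now $j=0$ and $\Gamma=G$. Take $g_1(u)=\mathbf 1_{\{|u|>y/2\}}$ and $g_2=0$. Then $\Psi\le G\,\mathbb P(\|Y\|_\infty>y/2)$, which gives (6).

With $\delta=1/(2\Lambda\Gamma)$ we have $\mathbb P(I_1>\delta)\le2\Psi$. If $I_1\le\delta$ and $\|Y\|_\infty>y$, then $V\ge\frac y2(\Lambda\Gamma)^s$ by Lemma A.1. Thus (8) gives (5). ∎

**Lemma A.3.** *For each integer $r\ge1$ there is a polynomial $P_r$ of degree $r$, whose coefficients have absolute sum at most $7^r$, such that*
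$$\tfrac18\min(1,r^2u)\le P_r(u)\le\min(1,r^2u),\qquad 0\le u\le1 .$$

*Proof.* For $u=\sin^2\varphi$ with $0\le\varphi\le\pi/2$, put
$$P_r(u)=\frac1r\sum_{i=1}^r\sin^2(i\varphi).$$
Here $\sin^2(i\varphi)=(1-\mathsf T_i(1-2u))/2$, where $\mathsf T_i$ is the Chebyshev polynomial. The three-term recurrence for $\mathsf T_i$ gives the coefficient bound. The upper bound follows from $|\sin i\varphi|\le i\sin\varphi$.

If $r\varphi\le\pi/2$, then $\sin i\varphi\ge2i\varphi/\pi$, so $P_r(u)\ge4r^2\varphi^2/(3\pi^2)\ge r^2u/8$. Otherwise $r\sin\varphi>1$, and
$$P_r(u)=\frac12+\frac1{4r}-\frac{\sin((2r+1)\varphi)}{4r\sin\varphi}\ge\frac14 .\qquad∎$$

## B. The construction

The set $Q$ below and the product estimates for it are taken from [10], which builds on ideas of Buhrman and Szegedy. We add a second cluster of nodes and interpolate at a point between the two clusters.

**Lemma B.1.** *Let $0\le j<L<D$ and $M\ge1$ be integers, and let $Q=\{2\}\cup\{1,4,\dots,M^2\}$. There is a signed measure $\nu$ on $\{0,\dots,j\}\cup\{L\}\cup DQ$ that annihilates all polynomials of degree at most $M$ and satisfies*
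$$\nu(L)=1,\qquad|\nu(K)|\le L^j\ \ (K\le j),\qquad|\nu(Dq)|\le\frac{24}q\Big(\frac L{Dq}\Big)^{j+1}\ \ (q\in Q).$$

*Proof.* Let $\ell_K$ be the Lagrange basis polynomials for the $j+M+2$ nodes $\{0,\dots,j\}\cup DQ$. Put $\nu=\delta_L-\sum_K\ell_K(L)\delta_K$. The interpolation formula gives the annihilation property.

For $K\le j$,
$$|\ell_K(L)|=\prod_{i\le j,\,i\ne K}\frac{L-i}{|K-i|}\prod_{q\in Q}\frac{Dq-L}{Dq-K}\le L^j .$$
Since $(L-i)/(Dq-i)\le L/(Dq)$, we also have
$$|\ell_{Dq}(L)|\le\Big(\frac L{Dq}\Big)^{j+1}\prod_{q'\in Q\setminus\{q\}}\frac{q'}{|q'-q|}.$$
For $q=i^2$, the last product equals
$$\frac2{|q-2|}\cdot\frac{2(M!)^2}{(M-i)!\,(M+i)!}\le\frac8q .$$
For $q=2$, it is at most $2\prod_{l\ge3}l^2/(l^2-4)=12$. ∎

**Proposition B.1.** *Assume (3). There is a constant $\epsilon>0$ such that the following holds for all integers $1\le M\le m$, with $\Lambda=32mM$. There is $Y\in\mathcal C(\gamma,\gamma')$ with $\mathbb P(\|Y\|_p>u)=\frac12u^{-1/\gamma}$ for $u\ge1$, and for each $\gamma_1\in(\gamma,\gamma^*]$ there is $Z\in\mathcal C(\gamma')$, such that:*

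1. *For $u\ge\Lambda^{1/\theta}$,*
$$0\le\mathbb P(\|Z\|_p>u)-\epsilon\gamma_1\Lambda^{-\kappa}u^{-1/\gamma_1}\le u^{-1/\gamma}.$$
2. *The output laws of any $(n,m)$-procedure under $Y$ and under $Z$ are within total variation distance $n2^{-M}$. They coincide if $M=m$.*
3. *Both functions are restrictions of stationary, periodic, non-negative processes with $C^\infty$ paths.*

*Proof.* **Step 1: Scales.** Put $y_0=\Lambda^{1/\theta}\ge1$. For $y\ge y_0$, let
$$w(y)=y^{-1/\gamma}(y^\theta/\Lambda)^\kappa=\Lambda^{-\kappa}y^{-1/\gamma^*}.$$
On the block $2^iy_0\le y<2^{i+1}y_0$, set $G=2^{i\theta\kappa}$, so that $w\asymp Gy^{-1/\gamma}$. Define
$$L=\begin{cases}(j+1)\lceil G^{1/\tau}\rceil,&j\ge1,\\1,&j=0,\end{cases}\qquad D=2L\lceil G^{1/(1-\tau)}\rceil,\qquad N=D\Lambda,\qquad h=yL^{-1/p}.$$
Let $\nu_y$ be the measure of Lemma B.1 for these values. Its atoms satisfy
$$K/N\le2M^2/\Lambda=M/(16m).\tag{9}$$

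We claim that
$$(hN^s)^{-1/\gamma'}\asymp wL^j,\qquad\text{and}\qquad h^{-1/\gamma}\asymp wL^j\ \text{ if } j\ge1.\tag{10}$$
If $j\ge1$, then $h^{-1/\gamma}=y^{-1/\gamma}L^\tau L^j\asymp wL^j$. Moreover, by (4),
$$h^\theta=y^\theta L^{1-R}\asymp\Lambda LG^{1/\kappa-1/\zeta}\asymp N,$$
so $hN^s\asymp h^{\gamma'/\gamma}$. If $j=0$, then $y^\theta/N\asymp G^{1/\zeta}$, and therefore $(hN^s)^{-1/\gamma'}=y^{-1/\gamma}(y^\theta/N)^\zeta\asymp w$. This proves (10).

Furthermore,
$$wL^j\asymp y_0^{-1/\gamma}(y/y_0)^{-\lambda}\quad\text{for a constant }\lambda>0.\tag{11}$$
For $j=0$, we have $\lambda=1/\gamma^*$. For $j\ge1$, we have $\lambda=(1-(R-1)\kappa/\tau)/\gamma$, which is positive because $\kappa<\tau/R$.

**Step 2: Paths.** Fix a non-negative $\psi\in C_c^\infty(0,1)$ with $\|\psi\|_p=1$. Given $y$ and an atom $K$ of $\nu_y$, draw $\omega$ uniformly among the strings in $\{0,1\}^N$ with $K$ ones. Form the function
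$$t\mapsto hN^{1/p}\sum_{i=1}^N\omega_i\,\psi(Nt-i+1),$$
extend it with period one, and shift it by an independent uniform variable. The result is stationary, smooth and non-negative.

This function vanishes if $K=0$. For $K\ge1$, its norm and an envelope are
$$X_K=hK^{1/p},\qquad V_K=C_1hN^sK^{1/(2p)},$$
for a constant $C_1$. In Setting 1, the envelope bound holds because the increments are $\lesssim hN^{1/p}\min(1,N|t-t'|)$. In Setting 2, the $L^{2p}$-norm is an envelope and has the stated form. Note that $X_L=y$.

Put $c_K=1/q$ if $K=Dq$, and $c_K=1$ otherwise. Then $\sum_Kc_K\lesssim1$. We claim that
$$w|\nu_y(K)|\lesssim c_KX_K^{-1/\gamma}\quad(K\ne0,L),\qquad w|\nu_y(K)|\lesssim c_KV_K^{-1/\gamma'}\quad(K\ne0).\tag{12}$$
For $1\le K\le j$, both bounds follow from (10).

For $K\ge L$, Lemma B.1 gives $|\nu_y(K)|\le24c_K(L/K)^{j+1}$. If $K\ge D$, then $(L/K)^{1-\tau}\le1/G$, and so
$$w(L/K)^{j+1}\lesssim y^{-1/\gamma}(L/K)^\alpha=X_K^{-1/\gamma}.$$
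Finally, $\beta\le j+1$ and $L^\beta\le L^j$, by (4) and because $L=1$ when $j=0$. For all $K\ge L$, this and (10) give
$$w(L/K)^{j+1}\le wL^jK^{-\beta}\asymp V_K^{-1/\gamma'}.$$
This proves (12).

**Step 3: Summation over scales.** Fix a type of atom: one of $1,\dots,j$, or $L$, or $Dq$ for a given $q$. Let $g(y)$ be $X_K$ or $V_K$ for that type. Then $g(y)/y$ is constant on each block, and
$$g(y')/g(y)\gtrsim(y'/y)^{\min(1,\lambda\gamma)},\qquad y'\ge y .$$
For $X_K$ with $K\ge L$, this holds because $K/L$ is non-decreasing in $y$. In the other cases it follows from (10), (11) and the monotonicity of $K$.

Consequently, $g$ takes any given value in a bounded number of blocks. On each block it preserves the measure $dy/y$. The image of $dy/y$ under $g$ is therefore $\lesssim du/u$.

Consider the measure $\epsilon\,w(y)\,|\nu_y|(dK)\,dy/y$ on pairs $(y,K)$ with $y\ge y_0$. The total variation norm of $\nu_y$ satisfies $\|\nu_y\|\lesssim L^j$. By (11) and (12), we can thus choose $\epsilon$, independently of $m$ and $M$, so that:

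- (a) the total mass is at most $1/2$;
- (b) the image under $X_K$ of the part with $K\ne0,L$ has density at most $\frac1{2\gamma}u^{-1/\gamma-1}$;
- (c) the set $\{K\ne0,\ V_K>v\}$ has mass at most $v^{-1/\gamma'}$, for every $v>0$.

**Step 4: The two laws.** Write $\nu_y=\nu_y^+-\nu_y^-$ for the Jordan decomposition. The law of $Y$ has three parts:

- the paths of Step 2, with $(y,K)$ weighted by $\epsilon\,w(y)\,\nu_y^-(dK)\,dy/y$;
- constant functions with values $u>1$, weighted so that the total density of the norm on $(1,\infty)$ is $\frac1{2\gamma}u^{-1/\gamma-1}$;
- the zero function, which receives the remaining mass.

The weights are non-negative by (a) and (b), since $\nu_y^-(L)=0$ and the second part has mass at most $1/2$.

The law of $Z$ is obtained by keeping the last two parts and replacing $\nu_y^-$ in the first part with
$$\nu_y^-+y^{1/\gamma^*-1/\gamma_1}\,\nu_y .$$
This is a convex combination of $\nu_y^-$ and $\nu_y^+$, which have equal mass. So it defines a probability law.

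Constant functions have envelope zero. Hence (c) gives $Y\in\mathcal C(\gamma,\gamma')$ and $Z\in\mathcal C(\gamma')$. For $u\ge y_0$, the atoms $K=L$ contribute
$$\epsilon\Lambda^{-\kappa}\int_u^\infty y^{-1/\gamma_1-1}\,dy=\epsilon\gamma_1\Lambda^{-\kappa}u^{-1/\gamma_1}$$
to $\mathbb P(\|Z\|_p>u)$. The other atoms and the constant functions each contribute at most $\frac12u^{-1/\gamma}$. This proves Parts 1 and 3.

**Step 5: Indistinguishability.** Attach a label to each function. For a path from Step 2, the label consists of $y$ and the shift. For a function from the other two parts, it is the constant value. Labels have the same law under $Y$ and $Z$.

Given the label, an evaluation depends on at most one bit $\omega_i$, and the bits are exchangeable. A procedure can therefore be simulated from the label and the bits $\omega_1,\dots,\omega_m$ of each function: whenever it visits a new cell, supply the next unused bit. It suffices to compare the laws of these data for one function.

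Write $(K)_l$ for the falling factorial. Given $(y,K)$, inclusion–exclusion shows that the set of ones among the first $m$ bits equals $S$ with probability
$$\sum_{S\subseteq S'\subseteq\{1,\dots,m\}}(-1)^{|S'|-|S|}\frac{(K)_{|S'|}}{(N)_{|S'|}} .$$
The terms with $|S'|\le M$ are annihilated by $\nu_y$. Integrate against $\nu_y$, take absolute values and sum over $S$. By (9), the result is at most
$$\|\nu_y\|\sum_{l=M+1}^m\binom ml2^l\Big(\frac M{16m}\Big)^l\le\|\nu_y\|\sum_{l=M+1}^m\Big(\frac{eM}{8l}\Big)^l\le2^{-M}\|\nu_y\| .$$
The sum is empty if $M=m$. By (a), the total variation distance for one function is at most $2^{-M}$, and it is zero if $M=m$. Subadditivity over $n$ independent functions proves Part 2. ∎

## C. Proofs of Theorem 1, Theorem 2 and Corollary 1

*Proof of Theorem 2.* Put $r=\lfloor m/(j+1)\rfloor\ge1$, and apply Proposition A.1 with $\Lambda=r^2\asymp m^2$. By Fubini's theorem, the moments of $I_1$ and $I_2$ of order at most $m$ depend only on the $m$-dimensional marginals. Hence $\mathbb EP_r(I_1)^{j+1}$ and $\mathbb EI_2^j$ are the same for $Y$ and $Z$. Lemma A.3 gives $\Psi(Z)\le8^{j+1}\Psi(Y)$. The upper bound follows from (5) for $Z$ and (6) for $Y$.

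For the lower bound, use Proposition B.1 with $M=m$ and $\gamma_1=\gamma^*$. Its Part 2 with $n=1$ gives $Y\sim_mZ$. Its Part 1 gives the bound when $y^\theta\ge32m^2$. For smaller $y$, take $Z=Y$. ∎

*Proof of Theorem 1.* For Part 1, choose $\tilde\gamma>\gamma$ and $\tilde\gamma'>\max(\tilde\gamma,\gamma')$ so that this pair satisfies (3). Mark the associated quantities with a tilde. Then $m>\tilde\alpha$.

For a small $c>0$, we have $cY\in\mathcal C(\tilde\gamma,\tilde\gamma')$ and $cZ\in\mathcal C(\tilde\gamma')$. Theorem 2 gives $\mathbb P(\|Z\|_p>y)=O(y^{-1/\tilde\gamma^*})$, so $\gamma_1\le\tilde\gamma^*$.

Now let $\tilde\gamma\downarrow\gamma$ and $\tilde\gamma'\downarrow\max(\gamma,\gamma')$. There are three cases:

- If $\gamma'\le\gamma$, then $\tilde\theta\to0$ and $\tilde\kappa\le1$.
- If $\alpha$ is a positive integer, then $\tilde\kappa\le1-\tilde\tau\to0$.
- Otherwise, all quantities in (1) converge by continuity.

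In each case $\tilde\gamma^*\to\gamma^*$, which proves Part 1.

For Part 2, let $Y^{(m)}$ and $Z^{(m)}$ be the functions of Proposition B.1 with $M=m$. Let the law of $Y$ be the mixture of the laws of $Y^{(i)}$, $i\ge1$, with weights $2^{-i}$. Given $m$ and $\gamma_1$, obtain $Z$ by replacing the component $Y^{(m)}$ with $Z^{(m)}$.

Then $Y\sim_mZ$, and the statements on tails and paths follow from Proposition B.1. Both functions have envelopes that are stochastically dominated by a Pareto variable in $RV_{\gamma'}$. By quantile coupling, these envelopes can be increased to have exactly that Pareto law. Thus $Y\in\mathcal F(\gamma,\gamma')$ and $Z\in\mathcal F(\gamma_1,\gamma')$. ∎

*Proof of Corollary 1.* Under (3), apply Part 2 of Theorem 1.

Otherwise $\gamma^*=\gamma$, and Part 1 gives $\gamma_1\le\gamma$. Suppose that $\gamma_1<\gamma$. Take $\tilde\gamma\in(\gamma_1,\gamma)$ so close to $\gamma$ that $1/(p\tilde\gamma)<\min(m,\alpha+1)$. Part 1, applied to $(\tilde\gamma,\gamma')$ with the roles of $Y$ and $Z$ exchanged, gives $\gamma\le\tilde\gamma^*$.

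If $\gamma'\le\gamma$, this is impossible, since either $\tilde\gamma^*=\tilde\gamma$ or $\tilde\gamma^*<\gamma'$. If $\alpha$ is a positive integer, it is impossible because (2) gives $1/(p\tilde\gamma^*)>\alpha$. ∎

## D. Proofs of Theorem 3 and Theorem 4

*Proof of Theorem 3.* For Part 1, use the mixtures from Appendix C. Condition on which functions come from the $m$th component, and on all the other functions. Part 2 of Proposition B.1, with $M=m$, then applies.

For Part 2, conditional independence of the evaluations gives
$$\pi(l,B):=\mathbb E\hat\pi(l,B)=\mathbb E(W_B/x)^{l+1}+\mathbb E\big((W_H-W_B)/x\big)^l .$$
For $n\ge3$, the summands of $\hat\pi(l,B)$ lie in $[0,2n^{1/8}]$, and there are at most $mn^{1/8}$ pairs $(l,B)$. By Chebyshev's inequality and a union bound,
$$\max_{l,B}|\hat\pi(l,B)-\pi(l,B)|\le n^{-1/8}$$
with probability tending to one. This error decays faster than every power of $x=\ln n$.

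Markov's inequality gives, for all $(l,B)$,
$$\pi(l,B)\ge\mathbb P(W_H>2x)\ge\mathbb P(W>3x)-\mathbb P(W_H\le2x,\,W^H>x).$$
By Lemma A.1, the last event forces $V^p\gtrsim x(H/x)^{ps}$. Its probability is therefore at most a negative power of $n$. Thus $\min_{l,B}\pi(l,B)\ge x^{-\alpha+o(1)}$.

Next take $\tilde\gamma,\tilde\gamma'$ as in the proof of Theorem 1, with $\tilde\alpha>1$. Then $1\le\tilde j<m$. Apply Lemma A.2 to a small multiple of $Y$, and use $W_B\le\min(W,B)$. This gives
$$\pi(\tilde j,B)=O\big(x^{-\tilde j-1}B^{1-\tilde\tau}+x^{-\tilde j}B^{-\tilde\zeta}\big).$$
Choose $B=\lceil x^{1/(1-\tilde\tau+\tilde\zeta)}\rceil$, which is eventually at most $H$. By (2), the bound becomes $O(x^{-1/(p\tilde\gamma^*)})$.

Hence $\gamma-o(1)\le\check\gamma_n\le\tilde\gamma^*+o(1)$ with probability tending to one. Since $\tilde\gamma^*$ can be taken arbitrarily close to $\gamma^*$, the claim follows. ∎

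*Proof of Theorem 4.* **Part 1.** Put $E_i=|\hat X_i-\|Y_i\|_p|$. In Setting 1, Minkowski's inequality gives $E_i\le V_im^{-\eta}$. In Setting 2, the inequality $|a^{1/p}-b^{1/p}|\le|a-b|^{1/p}$ and the conditional Chebyshev inequality give $\mathbb P(E_i>1)\le\mathbb E\min(1,V^{2p}/m)$. Both estimates follow the arguments of [8].

In either case, $\mathbb P(E_i>1)=O(m^{-c})$ for some $c>0$. The proportion of $\hat X_i$ above $y_n$ therefore lies between $\mathbb P(\|Y\|_p>y_n+1)$ and $\mathbb P(\|Y\|_p>y_n-1)$, up to an error $O_{\mathbb P}(m^{-c}+n^{-1/2})$. Both probabilities equal $y_n^{-1/\gamma+o(1)}$, while the error is exponentially small in $y_n$. This proves consistency.

**Part 2, lower bound.** Apply Proposition B.1 with $\gamma_1=\gamma^*$ and $M=\min(m,\lceil\log_2(2n)\rceil)$. Then $\Lambda\asymp m\min(m,\ln n)$, and the two output laws are within total variation distance $1/2$.

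Under $Y$, a valid $\hat\pi$ is thus at least $\mathbb P(\|Z\|_p>y)$ with probability at least $0.4$. It is also at least $\frac12y^{-1/\gamma}$ with probability at least $0.9$. Any $\pi$ with $\mathbb P(\hat\pi\le\pi)\ge0.9$ must dominate both numbers. Part 1 of Proposition B.1 completes the bound.

**Part 2, upper bound.** Put
$$r=\max\left(1,\left\lfloor\frac{\min(m,\frac18\ln n)}{j+1}\right\rfloor\right),\qquad b=\left\lfloor\frac m{(j+1)r}\right\rfloor\ge1 .$$
Apply Proposition A.1 with $\Lambda=r^2b\asymp m\min(m,\ln n)$. The variable $J=1-(1-I_1)^b$ lies between $\frac12\min(1,bI_1)$ and $\min(1,bI_1)$. Hence Lemma A.3 gives
$$\tfrac1{16}\min(1,\Lambda I_1)\le P_r(J)\le\min(1,\Lambda I_1).$$

Evaluate each function at $m$ fresh uniform points, and form $(j+1)r$ disjoint groups of $b$ points. Given the function, the group statistics $1-\prod(1-g_1(Y(T)))$ are independent, lie in $[0,1]$ and have mean $J$. Their products estimate $J^l$ without bias for $l\le(j+1)r$. Similarly, a product of $j$ values of $g_2(Y(T))$ estimates $I_2^j$ without bias.

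Combining these gives, for each function, a statistic $\xi$ with
$$\mathbb E\xi=\Gamma^{j+1}\mathbb EP_r(J)^{j+1}+\mathbf 1_{\{j\ge1\}}\mathbb EI_2^j\asymp\Psi(Y).$$
By the coefficient bound in Lemma A.3, there is a constant $C$ with
$$|\xi|\lesssim y^C\,7^{(j+1)r}\lesssim y^Cn^{1/4}.$$

If $n\ge(2y)^A$ with $A$ large, the sample mean $\bar\xi$ has standard deviation at most $y^{-1/\gamma}/4$. Then $|\bar\xi-\mathbb E\xi|\le y^{-1/\gamma}$ with probability at least $15/16$. By (5),
$$\hat\pi=C'(\bar\xi+2Gy^{-1/\gamma})$$
is valid for a large constant $C'$. By (6), it is $\lesssim Gy^{-1/\gamma}$ with probability at least $15/16$ throughout $\mathcal C(\gamma,\gamma')$. Since $G=(1+y^\theta/\Lambda)^\kappa$, this is the required bound. ∎
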